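# How Weak Can the Edges Be? Optimal Signal Strength for Subgraph Sketching in Graphical Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Subgraph sketching tests whether the graph of a $d$-dimensional Gaussian graphical model is $K$-colorable, or has a large clique, or is instead $\epsilon$-far from the property. Its guarantees require edges of strength $\sqrt{\log d/n}$, which is enough to recover the whole graph from $n$ samples. We determine the strength that is actually needed. For fixed $\epsilon$, it is of order $n^{-1/2}d^{-1/4}$ for colorability and $(n\log d)^{-1/2}$ for cliques. At these levels no individual edge is detectable. Our upper and lower bounds match for all small $\epsilon$, and for colorability they also match in $K$. We further prove a dichotomy for all hereditary properties: the required strength is either of order $(n\log d)^{-1/2}$ or polynomially smaller, and a combinatorial criterion decides which. With weak edges, colorability needs a sketch of polynomial size, while cliques need one of exponential size.

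## 1 Introduction

Many questions about a large network concern its global structure rather than particular edges. Combinatorial inference answers such questions by testing properties of the conditional independence graph. This is most useful when a property can be decided from data that are too weak to reveal the graph.

Existing theory mostly works at the recovery level. Neykov, Lu and Liu [21] show that edge strength of order $\sqrt{\log d/n}$ is necessary for many tests whose hypotheses differ in one edge. Sun, Lu and Liu [23] separate the hypotheses by an edit distance $\epsilon$, as in property testing [16], and test colorability and clique size on a random subgraph. The gap makes their tests fast, but their power guarantees still assume strength $\sqrt{\log d/n}$ for every $\epsilon$. Property testing from covariance queries [12] concerns a different resource, the number of entries read.

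In this paper we ask how far the gap lowers the required edge strength $\theta^*$. For fixed $\epsilon$ and $K$, we obtain the following answers.

| Property | Order of $n\theta^{*2}$ | Sufficient in [23] |
|---|---|---|
| $K$-colorable | $d^{-1/2}$ | $\log d$ |
| Has a clique of size $\rho d$ | $1/\log d$ | $\log d$ |
| Chordal (decomposable); perfect | $1/\log d$ | not treated |
| Clique number at most $K$ | $d^{-\Theta(1/K)}$ | not treated |

The two tests of [23] therefore differ greatly in difficulty. Colorability asks that certain blocks of the precision matrix vanish, which a sum of squares can check. A clique asks that a block contain no zero, which is a deconvolution problem. Our results allow arbitrary unknown edge signs and unequal weights, and they need no sparsity.

We build on several known ideas. Fourier estimators of the number of nonzero normal means are due to Jin [18]. Carpentier and Verzelen [10] combine them with moment matching [19] to find optimal rates for sparsity testing, and our clique rate has the form of theirs for independent noise. Das and Dickhaus [11] estimate the proportion of edges in a graphical model. Our second moment calculation follows those for random colorings and block models [1, 6], and the scale $d^{-1/4}$ also arises in nonlinear spiked Wigner models [17]. We use hypergraph containers [5, 22], which Blais and Seth [7] brought to noiseless property testing. Fei [14] separates bipartiteness from triangle-freeness in a different model, where exact edges are sampled.

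## 2 Combinatorial Inference with Weak Edges

Let $X_1,\dots,X_n$ be i.i.d. $N_d(0,\Theta^{-1})$ with $n\ge2d$. The graph $G=G(\Theta)$ joins $j\ne l$ when $\Theta_{jl}\neq0$, and $A_G$ is its adjacency matrix. Fix $\kappa>1$ and define
$$\mathcal U(\theta)=\{\Theta:\ \kappa^{-1}I\preceq\Theta\preceq\kappa I,\ \ |\Theta_{jl}|\ge\theta\text{ on every edge}\}.$$
As in [23], $\mathrm{dist}(G,G')=|E(G)\triangle E(G')|/d^2$. For a graph property $\mathcal P$ we test
$$H_0:\ G\in\mathcal P\qquad\text{versus}\qquad H_1:\ \mathrm{dist}(G,\mathcal P)\ge\epsilon .$$
The risk of a possibly randomized test is the sum of its worst type-I and type-II errors over $\mathcal U(\theta)$. Fix $\alpha\in(0,1)$. The **minimal signal strength** $\theta^*$ is the infimum of those $\theta$ for which some test has risk at most $\alpha$.

Let $\widehat\Sigma=n^{-1}\sum_iX_iX_i^\top$ and $\widehat\Theta=\widehat\Sigma^{-1}$. The de-biasing correction of [23] vanishes for this estimator. Our tests use
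$$T_{jl}=\frac{\sqrt\nu\,\widehat r_{jl}}{(1-\widehat r_{jl}^{\,2})^{1/2}},\qquad \widehat r_{jl}=-\frac{\widehat\Theta_{jl}}{(\widehat\Theta_{jj}\widehat\Theta_{ll})^{1/2}},\qquad \nu=n-d+1 .$$
On a non-edge, $T_{jl}$ has exactly Student's $t_\nu$ law. The *thresholded graph* keeps the pairs with $|T_{jl}|>\sqrt{24\log d}$. Matrices formed entrywise from $T$ have zero diagonal, and $\|\cdot\|$ is the operator norm.

### 2.1 K-colorability Test

Define
$$r=\max\{1,\epsilon K^2\},\qquad x=\frac1\epsilon\sqrt{\frac{\log(2r)}{rd}} .\tag{2.1}$$
Let $h_\tau(y)=\min\{(|y|-\tau)_+,1\}$ and $v_\tau=\mathbb E\,h_\tau(t_\nu)^2$. For a vertex set $S$ and $1\le s\le d$, put
$$Q_\tau(S)=\Big(\sum_{\{j,l\}\subset S}h_\tau(T_{jl})^2\Big)^{1/2},\qquad \ell(s)=\sqrt{s\log(ed/s)} .$$
The constants $x_0,C_0,C_1$ below depend only on $\kappa$ and are chosen in the proofs.

**Algorithm 1** (K-colorability test)

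1. If $\epsilon<d^{-3/4}$, accept exactly when the thresholded graph is $K$-colorable, and stop.
2. Set $\tau=0$ if $x\le x_0$, and $\tau^2=C_1\log(1+x)$ otherwise.
3. Call $S$ *quiet* if $Q_\tau(S)\le\big(\binom{|S|}2v_\tau\big)^{1/2}+C_0\ell(|S|)$.
4. Let $q=\lfloor\epsilon K^2/8\rfloor$ and $b=\lceil d/\max(q,1)\rceil$. Accept exactly when the vertices can be partitioned into at most $K+q$ quiet sets of size at most $b$.

The $q$ extra colors use up half of the gap. In return the classes are small, which reduces the noise.

### 2.2 Max Clique Test

Let $\mathcal G_\rho$ be the set of graphs with a clique on at least a fraction $\rho$ of their vertices. For $\eta\le1/2$, let $\xi$ be the average of $2\lceil\log(1/\eta)\rceil$ independent uniform variables on $[-B,B]$, where $B^2=\frac12\log d$. Define
$$f_\eta(y)=\mathbb E\big[e^{\xi^2/2}\cos(\xi y)\big],\qquad (\widehat A_\eta)_{jl}=1-f_\eta(T_{jl}).$$

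**Algorithm 2** (Max clique test)

1. If $\epsilon<d^{-1/10}$, accept exactly when the thresholded graph is in $\mathcal G_\rho$, and stop.
2. Accept exactly when some $S$ of size $\lceil\rho d\rceil$ has $\sum_{\{j,l\}\subset S}f_{\epsilon/4}(T_{jl})\le\epsilon d^2/2$.

### 2.3 Hereditary Property Test

A property is *hereditary* if it is closed under isomorphism and vertex deletion. It is *nontrivial* if it contains graphs of every order but does not contain all graphs. The blow-up $F(t)$ replaces each vertex of $F$ by $t$ independent copies and each edge by a complete bipartite graph.

Call $F$ **abundant** for $\mathcal P$ if every $F(t)$ is a subgraph, not necessarily induced, of some member of $\mathcal P$. Our test depends on whether $\mathcal P$ contains its abundant graphs. Section E specifies $\eta$, the finite list $\mathcal H$, and the container families $\mathcal C_H$.

**Algorithm 3** (Hereditary property test)

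1. If some abundant graph is not in $\mathcal P$, accept exactly when $\|\widehat A_\eta-A_{G'}\|\le3\eta d$ for some $G'\in\mathcal P$.
2. Otherwise, let $M_{jl}=h_0(T_{jl})^2-v_0$. Accept exactly when every $H\in\mathcal H$ has a container $\Gamma\in\mathcal C_H$ with
$$\sum_{\{j,l\}\notin E(\Gamma)}M_{jl}\le C_0d\sqrt{d+\log|\mathcal C_H|}.$$

## 3 Statistical Property

We begin with colorability, where the answer is sharp in all four parameters.

**Theorem 3.1.** There are $c,C>0$, depending only on $\kappa$ and $\alpha$, with the following property. Let $K\ge2$, $d\ge d_0(K,\kappa,\alpha)$, $n\ge2d$ and $d^{-2}\le\epsilon\le1/(600K)$. For $K$-colorability, with $x$ as in (2.1),
$$c\log(1+x)\le n\theta^{*2}\le C\log(1+x).$$
If $n\theta^2\ge C\log(1+x)$, both errors of Algorithm 1 tend to zero as $d\to\infty$.

There are three regimes:
$$n\theta^{*2}\asymp\begin{cases}\log\big(2/(\epsilon\sqrt d)\big),&\epsilon\le d^{-1/2},\\[2pt] 1/(\epsilon\sqrt d),&d^{-1/2}\le\epsilon\le K^{-2},\\[2pt] \sqrt{\log(2\epsilon K^2)}\,/\,(\epsilon^{3/2}K\sqrt d),&\epsilon\ge K^{-2}.\end{cases}$$
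The recovery level $\log d$ is necessary only when $\epsilon$ is polynomially smaller than $d^{-1/2}$. The number of colors has no effect until $\epsilon$ reaches $K^{-2}$.

Next we consider the clique test.

**Theorem 3.2.** Fix $\rho\in(0,1]$. Let $d$ be large, $n\ge d\log^2d$ and $d^{-2}\le\epsilon\le\rho^2/16$. For the property $\mathcal G_\rho$,
$$n\theta^{*2}\asymp\frac{\log^2(1/\epsilon)}{\log d},$$
with constants depending only on $\kappa,\alpha,\rho$. Algorithm 2 attains this rate with both errors tending to zero.

A constant gap thus moves the logarithm from the numerator to the denominator. The next theorem identifies the hereditary properties for which one can do better.

**Theorem 3.3.** Let $\mathcal P$ be a nontrivial hereditary property. There is $\epsilon_0(\mathcal P)>0$ such that the following hold for fixed $\epsilon\le\epsilon_0$, large $d$ and $n\ge d\log^2d$. Constants may depend on $\mathcal P,\epsilon,\kappa,\alpha$.

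(a) If some abundant graph is not in $\mathcal P$, then $n\theta^{*2}\asymp1/\log d$.

(b) If every abundant graph is in $\mathcal P$, then $n\theta^{*2}\le d^{-a}$ for some $a=a(\mathcal P,\epsilon)>0$.

(c) If $\mathcal P$ consists of the graphs of clique number at most $K$, where $K\ge2$, then
$$c\,d^{-2/K}/\log d\le n\theta^{*2}\le C\,d^{-1/(K+2)}\sqrt{\log d}.$$

Case (a) includes every nontrivial hereditary property that contains all complete graphs, such as decomposability. Case (b) includes those closed under edge deletion. Part (c) shows that (b) has no universal exponent. It also shows that, for $K\ge5$, bounding the clique number by $K$ is polynomially harder than bounding the chromatic number by $K$. We do not determine the exact exponent in (c).

We now return to sketching. An *$m$-sketch test* sees only a uniformly random set $S$ of $m$ vertices and the submatrix $\widehat\Theta_{SS}$. Let $\theta_m^*$ be the minimal signal strength for such tests.

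**Corollary 3.4.** Fix $K$, $\rho$ and $\epsilon$ in the ranges of Theorems 3.1 and 3.2. Let $n\ge d\log^2d$ and $m_0\le m\le d$, where $m_0$ is a large constant. Then $n\theta_m^{*2}\asymp m^{-1/2}$ for $K$-colorability and $n\theta_m^{*2}\asymp1/\log m$ for $\mathcal G_\rho$. Both rates are attainable in polynomial time.

When $\lambda=\sqrt n\,\theta$ is small, the sketch therefore needs order $\lambda^{-4}$ vertices for colorability and $\exp(\Theta(\lambda^{-2}))$ vertices for cliques.

**Remark 3.5.** The parameter space of [23] has bounded spectrum, bounded $\ell_1$ operator norm and degree at most $s$. For fixed $\epsilon$ and $\rho$, its alternatives are empty unless $s\gtrsim d$. Its condition $s^2\log^4(dn)/n\to0$ then forces $n\gg d^2\log^4d$. In that range our lower bound constructions satisfy $\|\Theta-I\|_1\to0$, so our rates also hold in that space with $s=d$. We do not treat $n<2d$.

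---

# Supplement

Section A analyzes the edge statistics, Section B collects auxiliary lemmas, and the remaining sections prove the main results. Unless stated otherwise, $c$ and $C$ depend only on $\kappa$. "With high probability" means with probability $1-o(1)$ as $d\to\infty$.

## A Edge Statistics for Graphical Models

Throughout this section $\Theta\in\mathcal U(\theta)$. We use the classical identity [20, Chapter 3]
$$n(\widehat\Theta_{SS})^{-1}\sim\mathrm{Wishart}\big(n-d+|S|,\ (\Theta_{SS})^{-1}\big).\tag{A.1}$$
Take $S=\{j,l\}$. Then $\widehat r_{jl}$ is distributed as the uncentered sample correlation of $\nu+1$ Gaussian pairs with correlation $r_{jl}=-\Theta_{jl}/(\Theta_{jj}\Theta_{ll})^{1/2}$. Regressing one coordinate on the other gives
$$T_{jl}\overset{d}=\frac{Z+\delta U}{V},\qquad\delta=\frac{r_{jl}}{(1-r_{jl}^2)^{1/2}},\tag{A.2}$$
where $Z\sim N(0,1)$, $U^2\sim\chi^2_{\nu+1}$ and $\nu V^2\sim\chi^2_\nu$ are independent. On edges, $|\delta|\ge\theta/\kappa$. Since $\nu\ge n/2$, the event $\mathcal T=\{U\ge\sqrt n/2,\ 1/2\le V\le2\}$ has probability at least $1-Ce^{-cn}$.

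**Lemma A.1.**

(a) On a non-edge, $\mathbb P(|T_{jl}|>\tau)\le2e^{-\tau^2/8}+Ce^{-cn}$.

(b) On an edge, if $\sqrt n\theta\ge10\kappa\tau$, then $\mathbb P(|T_{jl}|\le2\tau)\le e^{-\tau^2/2}+Ce^{-cn}$.

(c) On an edge, $\mathbb Eh_0(T_{jl})^2-v_0\ge c_1\min(n\theta^2,1)$ for some $c_1=c_1(\kappa)>0$.

In particular, if $n\theta^2\ge C\log d$, the thresholded graph equals $G$ with high probability.

*Proof.* Parts (a) and (b) are Gaussian tail bounds on $\mathcal T$, and the last claim follows by a union bound. The difference in (c) equals
$$\int_0^12t\,\big[\mathbb P(|Z|\le tV)-\mathbb P(|Z+\delta U|\le tV)\big]\,dt .$$
The quantity $\mathbb P(|Z|\le u)-\mathbb P(|Z+a|\le u)$ is always nonnegative. It equals $\mathbb E[(1-e^{-a^2/2}\cosh aZ)\mathbf 1_{|Z|\le u}]$. For $u\le1/2$, the bound $\cosh y\le e^{y^2/2}$ makes this at least $(1-e^{-3a^2/8})\mathbb P(|Z|\le u)$. Restricting to $\mathcal T$ and $t\in[1/8,1/4]$ gives (c). ∎

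The statistics $T_{jl}$ are dependent. The next lemma controls them jointly.

**Lemma A.2.**

(a) Let $f$ be $L$-Lipschitz with $|f|\le L$, and let $F=(f(T_{jl}))$. For any finite family $\mathcal B$ of matrices of Frobenius norm at most 1, with high probability
$$\max_{D\in\mathcal B}|\langle D,F-\mathbb EF\rangle|\le CL\sqrt{d+\log|\mathcal B|},\qquad \|F-\mathbb EF\|\le CL\sqrt d .$$

(b) For $C_0$ large and any given $\tau$, with high probability every nonempty $S$ satisfies
$$\big|Q_\tau(S)-(\mathbb EQ_\tau(S)^2)^{1/2}\big|\le C_0\ell(|S|).$$

*Proof.* Write the data matrix as $\Xi\Theta^{-1/2}$, where $\Xi$ is an $n\times d$ standard Gaussian matrix. Let $\Omega$ be the set where all singular values of $\Xi$ lie in $[\sqrt n/10,2\sqrt n]$. Since $n\ge2d$, we have $\mathbb P(\Omega^c)\le2e^{-cn}$.

On $\Omega$, the spectra of $\widehat\Sigma$ and $\widehat\Theta$ lie in $[c,C]$, so $|\widehat r_{jl}|\le1-c$. For $\Xi,\Xi'\in\Omega$,
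$$\|\widehat\Theta-\widehat\Theta'\|_F\le C\|\widehat\Sigma-\widehat\Sigma'\|_F\le Cn^{-1/2}\|\Xi-\Xi'\|_F .$$
The same bound holds for $\mathrm{diag}(\widehat\Theta)^{-1/2}$, and hence for the matrix $(\widehat r_{jl})$. Thus $\Xi\mapsto T$ is $C$-Lipschitz on $\Omega$. By Kirszbraun's theorem it has a globally $C$-Lipschitz extension $\widetilde T$. Replacing $T$ by $\widetilde T$ changes the expectations in (a) by at most $CLde^{-cn}$, and $\mathbb EQ_\tau(S)^2$ by at most $Cd^2e^{-cn}$.

After this replacement, $\langle D,F\rangle$ is a $CL$-Lipschitz function of $\Xi$. Gaussian concentration and a union bound give the first bound in (a). For the second, take $D=uu^\top$ with $u$ in a $1/4$-net of the sphere of size at most $9^d$.

Likewise $Q_\tau(S)$ is $C$-Lipschitz. Its variance is at most $C$, so its mean is within $C$ of its root mean square. For large $C_0$, a set of size $s$ violates (b) with probability at most $2e^{-2\ell(s)^2}$. There are at most $e^{\ell(s)^2}$ such sets, and $\sum_se^{-\ell(s)^2}=o(1)$. ∎

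**Lemma A.3.** If $d^{-1/5}\le\eta\le1/2$ and $n\theta^2\ge C\log^2(1/\eta)/\log d$, then $\|\widehat A_\eta-A_G\|\le3\eta d$ with high probability.

*Proof.* Let $k=\lceil\log(1/\eta)\rceil$ and
$$g(a)=\mathbb E\cos(\xi a)=\Big(\frac{\sin(Ba/2k)}{Ba/2k}\Big)^{2k}.$$
Then $g(0)=1$, and $0\le g(a)\le\eta$ for $|a|\ge2ek/B$. Integrating out $Z$ in (A.2) gives
$$\mathbb Ef_\eta(T_{jl})=\mathbb E\big[e^{\xi^2/2}e^{-\xi^2/(2V^2)}\cos(\xi\delta U/V)\big].$$
We have $|e^{-\xi^2/(2V^2)}-e^{-\xi^2/2}|\le|\log V^2|$, $\ \mathbb E|\log V^2|\le C/\sqrt n$ and $e^{\xi^2/2}\le d^{1/4}$. Hence
$$|\mathbb Ef_\eta(T_{jl})-\mathbb Eg(\delta U/V)|\le Cd^{-1/4}.$$
On an edge and on $\mathcal T$, we have $|\delta|U/V\ge\sqrt n\theta/(4\kappa)\ge2ek/B$. Therefore every entry of $\mathbb E\widehat A_\eta-A_G$ is at most $2\eta$ in absolute value. Lemma A.2(a) with $L=Bd^{1/4}$ gives $\|\widehat A_\eta-\mathbb E\widehat A_\eta\|\le CBd^{3/4}\le\eta d$. ∎

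## B Auxiliary Lemmas

The lower bounds use Le Cam's method. Suppose two random precision matrices satisfy $H_0$ and $H_1$, respectively, and lie in $\mathcal U(\theta)$, except with total probability $\delta_1$. If their data laws are within $\delta_2$ in total variation, every test has risk at least $1-\delta_1-\delta_2$. A matrix that is not positive definite is assigned a fixed dummy data set.

We also use two standard bounds [24, Chapters 4 and 5]. Let $W$ be symmetric with zero diagonal and independent centered entries bounded by $R$. Then $\|W\|\le CR\sqrt d$ with probability at least $1-Ce^{-d}$. If the variances are at most $uR^2$, the matrix Bernstein inequality gives $\|W\|\le CR(\sqrt{ud\log d}+\log d)$ with high probability.

The first lemma lets us prove the colorability lower bound under independent noise. It uses Gaussian cloning and added noise, both standard devices in average-case reductions such as [9].

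**Lemma B.1.** There are a universal $c_0>0$ and a randomized map with the following property. Let $W$ be symmetric with zero diagonal and $\|W\|\le n^{-1/5}$. Let $Y_{jl}=W_{jl}+c_0n^{-1/2}Z_{jl}$ for $j<l$, with $Z_{jl}$ i.i.d. standard normal. Then the image of $Y$ is within total variation $o(1)$ of $n$ samples from $N(0,(I-W)^{-1})$.

*Proof.* The polynomial $P(w)=1+w+\dots+w^6$ is positive on $\mathbb R$. For a small universal $\eta>0$, the polynomial $P(w)-\eta^2(1+w^2+w^4)$ is still nonnegative. It therefore equals $a(w)^2+b(w)^2$ for real polynomials $a,b$ of degree at most 3, with coefficients $a_i,b_i$.

With independent $d\times n$ standard Gaussian matrices $\Xi,\Xi',\Gamma_i$, define
$$V_3=a_3\Xi+b_3\Xi',\qquad V_i=WV_{i+1}+\eta\Gamma_i+a_i\Xi+b_i\Xi'\quad(i=2,1,0).$$
Then $V_0=a(W)\Xi+b(W)\Xi'+\eta\sum_{i\le2}W^i\Gamma_i$. Its columns are independent with covariance $P(W)=(I-W)^{-1}(I-W^7)$. The Kullback–Leibler divergence from the target law is at most $nd\|W\|^{14}\le n^{-4/5}$. With high probability, all $\|V_i\|\le D\sqrt n$ for a universal $D$.

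It remains to run the recursion using only $Y$, viewed as a symmetric matrix. Let $G_0,G_1,G_2$ be independent symmetric Gaussian matrices with off-diagonal variance $3c_0^2/n$, zero diagonal and average $\bar G$. The matrices $Y^{(i)}=Y+G_i-\bar G$ are independent observations of $W$ with noise variance $3c_0^2/n$.

Condition on the past and suppose $\|V_{i+1}\|\le D\sqrt n$. Then $Y^{(i)}V_{i+1}$ is Gaussian with mean $WV_{i+1}$. Its covariance, as a vector in $\mathbb R^{dn}$, is a known function of $V_{i+1}$ and is at most $6c_0^2D^2I$. Take $6c_0^2D^2=\eta^2$ and add independent Gaussian noise to raise the covariance to $\eta^2I$. This reproduces the step exactly. If a norm bound fails, output a dummy value. ∎

The second lemma hides the deletion of edges. Write $G_p$ for the random subgraph of $G$ that keeps each edge independently with probability $p$.

**Lemma B.2.** Let $n\ge d\log^2d$, and let $G$ be any graph on $d$ vertices. For a small universal $c$, suppose that either

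(i) $1/2\le p\le1-1/d$ and $n\theta^2\le c\log^2\!\big(\frac1{1-p}\big)/\log d$, or

(ii) $0<p\le1/2$ and $n\theta^2\le cp/\log d$.

Then there are random matrices $\Theta,\Theta'$, in $\mathcal U(\theta)$ with high probability, such that $G(\Theta)=G$, $G(\Theta')\sim G_p$, and their data laws are within total variation $o(1)$.

*Proof.* **Matching moments.** Let $R=\sqrt{\log d/n}$, $N=\lceil11\log_2d\rceil$ and $\mathcal I=\{w:\theta\le|w|\le R/2\}$. In both cases $\theta\le R/4$.

Let $P$ be a polynomial of degree at most $N$ with $|P|\le1$ on $\mathcal I$. Write its even part as $Q(w^2)$. Chebyshev's bound on the growth of a polynomial outside an interval gives
$$\sup_{[0,R^2/4]}|Q|\le\Big(\frac{R/2+\theta}{R/2-\theta}\Big)^{N/2}\le e^{4N\theta/R}=:\Lambda .$$

In case (i), $\Lambda\le1/(1-p)$. By the Hahn–Banach and Riesz theorems, the functional $P\mapsto P(0)$ is represented by a signed measure $\pi=\pi_+-\pi_-$ on $\mathcal I$ of total variation at most $\Lambda$. Taking $P=1$ shows that $z:=\pi_+(\mathcal I)=1+\pi_-(\mathcal I)$. Set
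$$\mu=\pi_+/z,\qquad\mu'=(\delta_0+\pi_-)/z .$$

In case (ii), $\Lambda\le2$. Markov's inequality for derivatives of polynomials gives $|Q(\theta^2)-Q(0)|\le4N^2\theta^2/R^2\le p$. So the functional $P\mapsto\frac12(P(\theta)+P(-\theta))-P(0)$ is represented by a signed measure $\pi$ on $\mathcal I$ with $z:=\pi_+(\mathcal I)=\pi_-(\mathcal I)\le p$. Set
$$\mu=\frac{\frac12(\delta_\theta+\delta_{-\theta})+\pi_-}{1+z},\qquad\mu'=\frac{\delta_0+\pi_+}{1+z}.$$

In both cases $\mu$ and $\mu'$ are probability measures whose moments agree through order $N$, and $\mu'(\{0\})\ge1-p$. Symmetrize both about zero. Then mix $\mu'$ with $\mu$ so that $\mu'(\{0\})=1-p$.

Give $\Theta$ and $\Theta'$ unit diagonal and independent weights on $E(G)$, drawn from $\mu$ and $\mu'$ respectively. Since $R\sqrt d\to0$, both lie in $\mathcal U(\theta)$ with high probability.

**Total variation.** Change the weight law one edge at a time. Condition on the other weights, and let $\Theta_0$ be the matrix with the current weight set to zero. Except with probability $Ce^{-d}$, we have $\Theta_0\succeq I/2$. Setting the current weight to $w$ multiplies the determinant by $(1+a_1w)(1+a_2w)$, with $a_i$ real and $|a_i|\le2$.

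The data density $p_w$ is therefore analytic for complex $|w|<1/2$. On the circle $|w|=R$,
$$\int|p_w|=\prod_{i=1}^2\Big(\frac{|1+a_iw|}{1+a_i\operatorname{Re}w}\Big)^{n/2}\le(1+16R^2)^{n/2}\le d^8 .$$
By Cauchy's formula, the $i$-th Taylor coefficient of $p_w$ has $L^1$ norm at most $d^8R^{-i}$. The terms of order at most $N$ cancel between $\mu$ and $\mu'$. One change thus costs at most $d^8\sum_{i>N}2^{-i}\le d^{-3}$ in total variation. The total cost is at most $d^2(d^{-3}+Ce^{-d})=o(1)$. ∎

The third lemma is the form of the calculation in [1, 6] that we need.

**Lemma B.3.** Fix $k\ge2$. Let $\sigma,\sigma'$ be independent uniform elements of $[k]^m$, and let $\mathcal E$ be the event that all their color classes have size at most $2m/k$. Put $g_{jl}=(k\mathbf 1\{\sigma_j=\sigma_l\}-1)/(k-1)$, and define $g'_{jl}$ from $\sigma'$ in the same way. There are universal $a_0,C>0$ such that, if $0\le\beta m\le ak\log k$ with $a\le a_0$, then
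$$\limsup_{m\to\infty}\ \mathbb E\Big[\mathbf 1_{\mathcal E}\prod_{j<l}(1+\beta g_{jl}g'_{jl})\Big]\le e^{Ca^3}.$$

*Proof.* Let $D=(k-1)^2$, and pass to a subsequence along which $\beta m/D\to\gamma$. For small $a_0$ we have $\gamma\le1/2$. Expanding in an orthonormal basis of the mean-zero functions on $[k]$ gives
$$g_{jl}g'_{jl}=\langle\psi_j,\psi_l\rangle/D,$$
where the vectors $\psi_j=\psi(\sigma_j,\sigma_j')\in\mathbb R^D$ are i.i.d. and centered, with identity covariance.

We use $\log(1+y)=y-y^2/2+O(|y|^3)$, together with $g_{jj}=1$ and $\mathbb E(g_{12}g_{12}')^2=1/D$. By the central limit theorem and the law of large numbers, the product converges in law to
$$\exp\Big\{\frac\gamma2(\chi_D^2-D)-\frac{\gamma^2D}4\Big\}.$$
This limit has mean $\exp\big(D\sum_{i\ge3}\gamma^i/(2i)\big)\le e^{D\gamma^3/3}\le e^{Ca^3}$.

It remains to check uniform integrability. For each cell of $[k]^2$, let $u$ be $k^2$ times its empirical frequency among the pairs $(\sigma_j,\sigma'_j)$. On $\mathcal E$ we have $u\le2k$, and on that range $(u-1)^2\le\frac{Ck}{\log k}(u\log u-u+1)$. Bessel's inequality gives
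$$\Big\|\sum_j\psi_j\Big\|^2\le\frac{m^2}{k^2}\sum_{\text{cells}}(u-1)^2\le\frac{Ckm^2}{\log k}\,\mathrm{KL},$$
where $\mathrm{KL}$ is the divergence of the empirical law from the uniform law on $[k]^2$.

On $\mathcal E$, the product is at most $\exp\big(\beta\|\sum_j\psi_j\|^2/(2D)\big)\le e^{m\mathrm{KL}/4}$ for small $a_0$. By [2, Theorem I.3], $\mathbb Ee^{m\mathrm{KL}/2}\le2^{k^2-1}$. The truncated products are therefore bounded in $L^2$. ∎

Finally, we quote four results from graph theory. Here $v(\cdot)$ and $e(\cdot)$ count vertices and edges.

**Lemma B.4.**

(a) (Removal [3].) For hereditary $\mathcal P$ and $\epsilon>0$, there are $h,\delta>0$ such that every sufficiently large $\epsilon$-far graph on $d$ vertices has at least $\delta d^{v(F)}$ induced copies of some $F\notin\mathcal P$ with $v(F)\le h$.

(b) (Supersaturation [13].) For all $F,t$ and $\delta>0$, there is $\delta'>0$ such that, for large $d$, a graph with $\delta d^{v(F)}$ copies of $F$ has at least $\delta'd^{tv(F)}$ copies of $F(t)$.

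(c) (Containers [22, Theorem 2.3].) Let $e(H)\ge2$, $\delta>0$ and $m(H)=\max_{H'\subset H,\,e(H')>1}\frac{e(H')-1}{v(H')-2}$. For large $d$ there is a family $\mathcal C_H$ of graphs on $[d]$ with $\log|\mathcal C_H|=O(d^{2-1/m(H)}\log d)$. Each member has at most $\delta d^{v(H)}$ copies of $H$, and every $H$-free graph on $[d]$ is a subgraph of some member.

(d) (Sampling [8].) For a uniformly random set $S$ of $m$ vertices, the cut distance between $G$ and $G[S]$ tends to zero in probability as $m\to\infty$, uniformly in $G$.

## C Proof of Theorem 3.1

If $\epsilon\le d^{-3/4}$ and $d$ is large, then $r=1$ and $\log(1+x)\asymp\log d$. For $\epsilon<d^{-3/4}$, the upper bound follows from Lemma A.1. The lower bound follows from the case $\epsilon=d^{-3/4}$, since decreasing $\epsilon$ enlarges the alternative. We may therefore assume $\epsilon\ge d^{-3/4}$, so that $x\le d^{1/4}$.

**Type-I Error.** Work on the event of Lemma A.2(b). Every independent set is then quiet. Splitting the classes of a proper $K$-coloring into pieces of size at most $b$ gives at most $K+q$ pieces. Hence the algorithm accepts.

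**Power.** Let $G$ be $\epsilon$-far from $K$-colorable. Take any partition into $K+q$ parts, allowing empty parts. Since $q\le K/2$, each of the $2q$ smallest parts has size at most $2d/K$. Merging them in pairs gives a $K$-coloring and adds at most $4qd^2/K^2\le\epsilon d^2/2$ internal edges. The original parts therefore contain at least $\epsilon d^2/2$ edges in total.

Suppose that $\mathbb Eh_\tau(T_{jl})^2\ge v_\tau+\Delta$ on all edges. On the same event, a quiet set $S$ spanning $e(S)$ edges satisfies
$$\Big(\tbinom{|S|}2v_\tau+e(S)\Delta\Big)^{1/2}\le\Big(\tbinom{|S|}2v_\tau\Big)^{1/2}+2C_0\ell(|S|).$$
If the algorithm accepts, square this inequality and sum over the parts. Since $\ell$ is increasing on $[1,d]$,
$$\tfrac12\epsilon d^2\Delta\le4C_0d\,\ell(b)\sqrt{v_\tau}+4C_0^2d\log(ed).$$
We have $d/r\le b\le32d/r$, so $\ell(b)^2\le Cd\log(2r)/r$. Acceptance thus implies
$$\Delta\le C_2\Big(x\sqrt{v_\tau}+\frac{\log d}{\epsilon d}\Big),\tag{C.1}$$
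where $C_2$ depends only on $\kappa$. For fixed $K$, the last term is $o(\min(x,1))$. Set $x_0=\min\{1,c_1/(3C_2)\}$, and assume $n\theta^2\ge C\log(1+x)$ with $C$ large.

If $x\le x_0$, Lemma A.1(c) allows $\Delta=3C_2x$. This contradicts (C.1), since $v_0\le1$.

If $x>x_0$, Lemma A.1(a) shows that a large $C_1$ gives $\tau\ge1$ and $v_\tau\le\min\{1/8,(20C_2x)^{-2}\}$. Here the term $e^{-cn}$ is negligible because $x\le d^{1/4}$. By Lemma A.1(b), $\mathbb Eh_\tau(T_{jl})^2\ge1/4$ on edges. So $\Delta=1/8$ is allowed, which again contradicts (C.1).

**Lower Bound.** We construct two random graphs, check the hypotheses, and compare the data laws.

*Construction.* Put
$$u=300\epsilon K^2,\qquad k=\max(2,\lceil u\rceil),\qquad p=300\epsilon k,\qquad p'=\min(1,u).$$
Then $k\le K$, $\ p\le1/2$, $\ 2r\le k\le301r$, $\ p'k\ge u$ and $p'\ge600\epsilon K$.

Choose a core of $m=\lceil d/2\rceil$ vertices. Outside it, choose $K-k$ disjoint blocks of size $s=\lfloor d/(2K)\rfloor\ge d/(3K)$. Under both hypotheses, join each core–block pair and each pair from different blocks independently with probability $p'$. The remaining vertices are isolated. The hypotheses differ only inside the core.

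- Under the null, draw a uniform $k$-coloring $\sigma$ of the core, conditioned on having classes of size at most $2m/k$. Join differently colored pairs independently with probability $pk/(k-1)$. The resulting graph is $K$-colorable.
- Under the alternative, join all core pairs independently with probability $p$.

*The alternative is far.* Fix a $K$-coloring of all vertices, and let $n_i$ count the block vertices of color $i$. Call color $i$ *light* if $n_i\le s/2$, and let $L$ be the number of light colors. We show that the expected number of monochromatic edges is at least $2\epsilon d^2$.

1. Suppose $L\ge4k$. Then
$$\sum_i(n_i-s)_+\ge(K-k)s-Ls/2-(K-L)s\ge ks .$$
At least $\frac12\sum_in_i(n_i-s)_+\ge ks^2/2$ monochromatic pairs lie in different blocks. They contribute at least $p'kd^2/(18K^2)\ge2\epsilon d^2$.
2. Suppose at least $d/4$ core vertices have colors that are not light. Then there are at least $ds/8$ monochromatic core–block pairs. They contribute at least $p'd^2/(24K)\ge2\epsilon d^2$.
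3. Otherwise, fewer than $4k$ colors cover at least $d/4$ core vertices. These form at least $d^2/(128k)-d/2\ge d^2/(150k)$ monochromatic pairs. They contribute at least $2\epsilon d^2$.

By Chernoff's bound, the graph is $\epsilon$-far except with probability $K^de^{-\epsilon d^2/4}=o(1)$.

*Weights.* Let $n\theta^2=c\log(1+x)$ with $c\le\min(1,c_0^2)$. Put independent uniform weights $\pm\theta$ on the edges to form $W$, and set $\Theta=I-W$. All edge probabilities are at most $u$, and $n\theta^2\le\min\{1/(\epsilon\sqrt d),\log d\}$. The matrix Bernstein bound gives, with high probability,
$$\|W\|^2\le C(K^2\sqrt d\log d+\log^3d)/n\le n^{-2/5}.$$
On this event $\Theta\in\mathcal U(\theta)$. By Lemma B.1, it suffices to compare the two laws of $Y$.

*Comparison.* Entries outside the core are independent of the core and have the same law under both hypotheses. Rescale the noise to unit variance, and put
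$$\lambda=\frac{\sqrt n\,\theta}{c_0},\qquad J(y)=e^{-\lambda^2/2}\cosh(\lambda y)-1,\qquad\phi=\frac{pJ}{1+pJ}.$$
Given $\sigma$, the null edge probability is $p(1-g_{jl})$, in the notation of Lemma B.3. The likelihood ratio with respect to the alternative is therefore $\prod_{j<l}(1-g_{jl}\phi(Y_{jl}))$.

Under the alternative, $\mathbb E\phi=0$ and
$$\beta:=\mathbb E\phi^2\le2p^2(\cosh\lambda^2-1)\le p^2(e^{\lambda^2}-1)^2\le(pcx/c_0^2)^2 .$$
Since $2r\le k\le301r$, this gives $\beta m\le ak\log k$, where $a$ is a universal multiple of $c^2$.

One plus the $\chi^2$ divergence equals the expectation in Lemma B.3 divided by $\mathbb P(\mathcal E)=1-o(1)$. The convergence is uniform because $k$ takes finitely many values. Every test thus has risk at least $1-\frac12(e^{Ca^3}-1)^{1/2}-o(1)$. This exceeds $\alpha$ for a small $c$ that does not depend on $K$. ∎

## D Proof of Theorem 3.2

**Type-I Error and Power.** For $\epsilon<d^{-1/10}$, the rate is of order $\log d$ and Lemma A.1 applies. Otherwise apply Lemma A.3 with $\eta=\epsilon/4$. With high probability, for every $S$, the sum in Algorithm 2 is within $\frac32\eta d^2=\frac38\epsilon d^2$ of the number of non-edges in $S$. Under $H_0$ that number is zero for some $S$ of size $\lceil\rho d\rceil$. Under $H_1$ it is at least $\epsilon d^2$ for every such $S$. The algorithm is correct in both cases.

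**Lower Bound.** By monotonicity in $\epsilon$, it suffices to treat $\epsilon\ge d^{-1/2}$. Apply Lemma B.2(i) to the complete graph with $1-p=8\epsilon/\rho^2\le1/2$.

In $G_p$, each set of size $\lceil\rho d\rceil$ has at least $2\epsilon d^2$ non-edges in expectation. Hence $G_p$ is $\epsilon$-far from $\mathcal G_\rho$ except with probability $2^de^{-\epsilon d^2/4}=o(1)$. The risk therefore tends to one when $n\theta^2\le c\log^2(\rho^2/(8\epsilon))/\log d$. On the stated range of $\epsilon$, this has the claimed order. ∎

## E Proof of Theorem 3.3

Let $h$ and $\delta$ be given by Lemma B.4(a).

**Part (a): Type-I Error and Power.** Take $\eta=\min\{1/2,\delta/(12h^2)\}$, and work on the event of Lemma A.3. Under $H_0$, Algorithm 3 accepts with $G'=G$.

Conversely, acceptance gives some $G'\in\mathcal P$ with $\|A_G-A_{G'}\|\le6\eta d$. Let $F\notin\mathcal P$ have $v\le h$ vertices. Up to $O(d^{v-1})$, the number of labeled induced copies of $F$ is a sum over $v$-tuples of products of $\binom v2$ factors, each of the form $A_{jl}$ or $1-A_{jl}$.

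Replace $A_G$ by $A_{G'}$ one factor at a time. With the other $v-2$ vertices fixed, each change is a bilinear form in $A_G-A_{G'}$ with vectors of norm at most $\sqrt d$. The two counts thus differ by at most $3h^2\eta d^v+O(d^{v-1})<\delta d^v$. Since $G'$ has no induced copy of $F$, Lemma B.4(a) shows that $G$ is not $\epsilon$-far.

**Part (a): Lower Bound.** Let $F\notin\mathcal P$ be abundant, with $v$ vertices. By heredity, some $G\in\mathcal P$ on exactly $d$ vertices contains $F(\lfloor d/v\rfloor)$.

In $G_{1/2}$, each transversal of this blow-up induces $F$ with probability at least $2^{-v^2}$. Disjoint transversals are independent. By Chebyshev's inequality, with high probability at least $\epsilon_0d^v$ vertex sets induce $F$, for some $\epsilon_0=\epsilon_0(F)>0$. One edit affects at most $d^{v-2}$ of these sets, so $G_{1/2}$ is $\epsilon_0$-far from $\mathcal P$. Lemma B.2(i) with $p=1/2$ gives the lower bound.

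**Part (b).** No $F\notin\mathcal P$ is abundant. In particular, each such $F$ has an edge. Choose $t\ge2$ so that no member of $\mathcal P$ contains any graph in the finite list
$$\mathcal H=\{F(t):F\notin\mathcal P,\ v(F)\le h\}.$$
By Lemma B.4(a) and (b), an $\epsilon$-far graph $G$ has at least $\delta'd^{v(H)}$ copies of some $H\in\mathcal H$. Take $\mathcal C_H$ from Lemma B.4(c) with parameter $\delta'/2$. Each edge lies in $O(d^{v(H)-2})$ copies of $H$. So $G$ has at least $\delta''d^2$ edges outside every container for this $H$, where $\delta''>0$ is a constant.

By Lemma A.2(a), for $C_0$ large, with high probability every sum in Step 2 of Algorithm 3 differs from its mean by at most its threshold. Under $H_0$, each family has a container that includes $G$, and the corresponding mean is zero. Hence the algorithm accepts.

Under $H_1$, Lemma A.1(c) shows that all the means for some $H$ are at least $c_1\delta''d^2\min(n\theta^2,1)$. Since $m(H)\ge1$, this exceeds twice the threshold once
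$$n\theta^2\ge C\max_{H\in\mathcal H}d^{-1/(2m(H))}\sqrt{\log d}.$$
This proves (b).

**Part (c).** Every graph outside $\mathcal P$ contains a $(K+1)$-clique. By Lemma B.4(a), an $\epsilon$-far graph has $\Omega(d^{K+1})$ such cliques. The preceding argument therefore applies with $\mathcal H$ consisting of this clique alone, for which $m(H)=(K+2)/2$. This gives the upper bound.

For the lower bound, Turán's theorem shows that the complete graph $G$ is $1/(3K)$-far from $\mathcal P$ for large $d$. Let $p=c'd^{-2/K}$ with $c'=(1-\alpha)/2$. The expected number of $(K+1)$-cliques in $G_p$ is at most $c'$, so $G_p\in\mathcal P$ with probability at least $1-c'$. By Lemma B.2(ii), the risk is at least $1-c'-o(1)>\alpha$ when $n\theta^2\le cp/\log d$. ∎

## F Proof of Corollary 3.4

In this section limits are taken as $m\to\infty$, and constants may depend on $K,\rho,\epsilon,\alpha$. By (A.1), the sketch is equivalent to $n'=n-d+m$ samples from the $m$-dimensional model with precision matrix $\Theta_{SS}$. This matrix lies in $\mathcal U(\theta)$ and has graph $G[S]$. Also $n/2\le n'\le n$ and $n'\ge m\log^2m$.

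**Type-I Error and Power.** Let $W_G$ be the step function on $[0,1]^2$ given by $A_G$. By randomized rounding, the distances from $G$ to the two properties are, up to $o(1)$,
$$\frac12\inf_{I_1\sqcup\dots\sqcup I_K=[0,1]}\sum_i\int_{I_i^2}W_G\qquad\text{and}\qquad\frac12\inf_{|I|=\rho}\int_{I^2}(1-W_G).$$
Both are Lipschitz in cut distance. By Lemma B.4(d), passing to $G[S]$ changes them by $o(1)$ in probability.

For colorability, which $G[S]$ inherits from $G$, run Algorithm 1 on the sketch with gap $\epsilon/2$. For cliques, run Algorithm 2 on the sketch. Its estimate of the distance has error at most $3\epsilon/8$, so the threshold $\epsilon/2$ still separates the hypotheses.

**Lower Bounds.** For colorability, compare two graphs on all $d$ vertices. One is complete bipartite with i.i.d. uniform sides. The other has independent edges of probability $1/2$, and is $\epsilon$-far with high probability by Chernoff's bound. Use random weights $\pm\theta$ with $n\theta^2=c/\sqrt m$.

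With high probability, $\|W\|=o(1)$ and $\|W_{SS}\|\le n'^{-1/5}$. For every $S$, the sketch reduces to the comparison in Section C with core $S$, $k=2$ and $p=1/2$. Here $\beta m\le Cc^2$, so the risk exceeds $\alpha$ for small $c$.

For cliques, take $\mu,\mu'$ from Lemma B.2 with dimension $m$, sample size $n'$ and $p=1/2$. Use them independently on all $\binom d2$ pairs. The two graphs are the complete graph and a random graph of density $1/2$, which is $\epsilon$-far from $\mathcal G_\rho$ with high probability. The perturbations have norm at most $C\sqrt{d\log m/n'}=o(1)$ with high probability. For every $S$, Lemma B.2 shows that the two laws of the sketch are within $o(1)$.

**Polynomial Time.** We describe the tests with $m=d$; the same procedures apply to a sketch.

For colorability, let $M$ be as in Algorithm 3. With high probability $\|M-\mathbb EM\|\le C_0\sqrt d$. If $n\theta^2\ge C/\sqrt d$, then $\mathbb EM$ is at least $\Delta=8C_0/(\epsilon\sqrt d)$ on edges and zero elsewhere.

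Let $\mathcal K$ be the convex set of weighted adjacency matrices $D$, with entries in $[0,1]$, for which some symmetric $M'$ satisfies $M'\ge\Delta D$ entrywise and $\|M'-M\|\le2C_0\sqrt d$. Let $\varphi(D)$ be the least monochromatic weight of $D$ over all $K$-colorings. Since $A_G\in\mathcal K$, under $H_1$ we have $\max_{\mathcal K}\varphi\ge\epsilon d^2$. Under $H_0$, summing $M'-\mathbb EM$ over the classes of a proper coloring gives
$$\max_{\mathcal K}\varphi\le\frac{3C_0d^{3/2}}{2\Delta}<\frac{\epsilon d^2}4 .$$

The function $\varphi$ is concave. For weights in $[0,1]$, a coloring within $\epsilon d^2/8$ of optimal can be found in polynomial time [4, 15]. Its indicator of monochromatic pairs is an $(\epsilon d^2/8)$-supergradient of norm at most $d$, and $\mathcal K$ has diameter at most $d$. Hence $O(\epsilon^{-2})$ steps of projected supergradient ascent approximate $\max_{\mathcal K}\varphi$ within $\epsilon d^2/4$. Each projection is a semidefinite program.

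For cliques, take $\eta=\epsilon/28$. Use a semidefinite program to find a weighted adjacency matrix $D$ with entries in $[0,1]$ and $\|D-\widehat A_\eta\|\le4\eta d$. By Lemma A.3, with high probability one exists, and any such $D$ satisfies $\|D-A_G\|\le7\eta d$. It gives the edge count of every vertex set within $\epsilon d^2/8$. The densest set of size $\lceil\rho d\rceil$ in $D$ can be approximated within $\epsilon d^2/8$ in polynomial time [4, 15], which separates the hypotheses. ∎
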